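# Exact One-Pass Approximation Thresholds for Nonlinear Minimax Location Problems via Decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how well a minimax location problem in $\mathbb R^d$ can be approximated when the demand points are read only once. We allow a fixed number of facilities and a compact family of continuous nondecreasing costs, including weights and set-up costs. Distances are $\ell_q$-gauges on bounded data, $1\le q<\infty$, or symmetric gauges on a cube that are continuous in distribution. The threshold for reporting a location with a bound on its cost is the largest gap between a location problem and a decoupled version of it. A guarantee weaker by any fixed additive $\varepsilon$ is achieved deterministically with $O(d)$ bits, and one stronger by $\varepsilon$ needs $e^{\Omega(d)}$ bits, even with randomization. Running time is unrestricted, and the constant in $O(d)$ is very large. A second formula gives the threshold for finding the location alone with sufficiently small failure probability. For one Euclidean facility with weights in $[1,W]$ we compute the first threshold explicitly.

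**Key words:** Minimax Location Problems, Gauges, Set-up Costs, Streaming Algorithms, Decoupling, Regularity Lemma.

## 1 Introduction

Wanka and Wilfer [11] study the problem
$$\inf_{x\in S}\max_{1\le i\le n}\{h_i(\gamma_{C_i}(x-p_i))+a_i\}.$$
Their dual solution identifies the demand points that matter. In the unconstrained Euclidean case it is a balanced system of forces, and points without a force can be deleted without changing the optimal value. These forces are known only after all points have been seen. We ask how much is lost if the points arrive one at a time and almost all of them must be forgotten.

This question has been studied mainly for the smallest enclosing Euclidean ball. Zarrabi-Zadeh and Chan [12] obtained the ratio $3/2$. Agarwal and Sharathkumar [1] improved it using core-sets [2], and proved the lower bound $(1+\sqrt2)/2$ for polynomial memory. Chan and Pathak [3] reached $1.22$; see also [8]. Recently Giliberti, Hajiaghayi and Monemizadeh [7] showed that the threshold is $2/\sqrt e$. Their work is the closest to ours. It rests on a sharp inequality for enclosing balls of nested Euclidean sets.

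We prove one theorem that gives the threshold for all $\ell_q$-gauges with $q<\infty$ on bounded data, and for symmetric gauges on a cube that are continuous in distribution. It allows nonlinear costs and any fixed number of facilities. Take a chain of partitions of the coordinates, and shuffle the $i$-th demand point inside the blocks of the $i$-th partition. The optimal value may drop. Theorems 3.1 and 3.2 say that, up to any additive $\varepsilon$, the largest possible drop is exactly the price of reading the data once. At this threshold the necessary memory jumps from linear to exponential in $d$. The theorems concern memory only, and the threshold is a supremum that does not involve algorithms or $d$.

For one facility in $\ell_q$ with bounded weights, the statement becomes multiplicative and needs no bound on the points. We draw three explicit consequences.

- For the Euclidean norm and weights in $[1,W]$, the threshold is the root $\rho\in(1,\sqrt2)$ of $2W^2g(\rho^2/2)=g(\rho^2)$, where $g(y)=y-1-\ln y$. The case $W=1$ recovers the constant of [7].
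- Without weights, a Euclidean facility with ratio $1.191$ can be found with linear memory, although the optimal value cannot be estimated that well.
- For $11\le q<\infty$, the ratio $3/2$ for enclosing balls in $\ell_q$ needs exponential memory.

The main new tool is a regularity lemma that works in one pass. It combines the energy increment of the regularity method (see [6]) with restarts as in finite injury arguments. Conditionally independent copies are standard in decoupling [5], and Lemma 2.1 uses the shifting technique of [9]. The lower bound hides a point among random ones, as in [1], and uses a hybrid argument, as in [10]. A dichotomy of similar spirit for sketching constraint satisfaction problems appears in [4].

Section 2 introduces the decoupled problem and proves the regularity lemma. Section 3 contains the threshold theorems. Section 4 specializes them to $\ell_q$-norms and then to the Euclidean norm.

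## 2 Preliminaries

### 2.1 Location problems and their decoupled problems

A *space* is a finite set $\Omega$ with weights $\mu(\omega)>0$. Points are real functions on $\Omega$, and a location is a tuple $x=(x^1,\dots,x^k)$ of points. We fix $k\ge1$, $b\ge1$ and one of two settings. Each specifies a vector $\gamma=(\gamma_1,\dots,\gamma_m)$ of gauges.

**(A)** Let $1\le q<\infty$ and $\gamma(u)=(\|u_+\|_q,\|u_-\|_q)$, with norms taken in $L_q(\mu)$. Demand points satisfy $\|p\|_q\le1$, and $S=\{x:\|x^l\|_q\le b\text{ for all }l\}$. For $\mathbb R^d$ we use the counting measure.

**(B)** Only probability spaces are admitted, and for $\mathbb R^d$ we use the uniform measure. Each $\gamma_j$ is non-negative and sublinear on every space, and $\gamma_j(u)$ depends only on the distribution of $u$. For each $R$ it extends to a weakly continuous function on the probability measures on $[-R,R]$. Demand points satisfy $|p|\le1$, and $S=\{x:|x^l|\le b\text{ for all }l\}$.

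Setting (B) includes normalized Orlicz norms with finite Young function, and the mean of a fixed fraction of the largest moduli.

Let $\Lambda$ be a compact metric space of *labels*. Let $H:\Lambda\times\mathbb R_+^{mk}\to\mathbb R_+$ be continuous, and nondecreasing in its last $mk$ variables. A *demand* is a pair $(p,\lambda)$, with cost
$$c_\lambda(x,p):=H\big(\lambda,\gamma(x^1-p),\dots,\gamma(x^k-p)\big).$$
For demands $(p_i,\lambda_i)$, $i=1,\dots,n$, we write $c_i(x):=c_{\lambda_i}(x,p_i)$ and consider
$$(P)\qquad v(P):=\min_{x\in S}f_P(x),\qquad f_P(x):=\max_{1\le i\le n}c_i(x).$$
For $k=1$ this includes the problem of [11] for the gauges above, where the label encodes $h_i$, $a_i$ and the choice of gauge. Taking a minimum over the facilities inside $H$ gives $k$-center problems.

The gauge values that occur are bounded, so $H$ is bounded and uniformly continuous on the relevant range. Constants may depend on the setting, $k$, $b$, $\Lambda$, $H$ and the required accuracy, but not on $d$ or on the length of the input.

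For a partition $G$ of $\Omega$, let $\Omega_G$ consist of the pairs $(\omega,\omega')$ lying in a common block $B$, with weights
$$\mu_G(\omega,\omega'):=\frac{\mu(\omega)\mu(\omega')}{\mu(B)}.$$
Both marginals of $\mu_G$ equal $\mu$. The *decoupled cost* $c^G_\lambda(x,p)$ is the cost, on $\Omega_G$, of the location $x(\omega)$ against the point $p(\omega')$. For the partition into singletons it is the original cost. We write $\mathbb E_G$ for averaging over the blocks of $G$, which is an orthogonal projection in $L_2(\mu)$.

**Definition 2.1.** *A filtration for $(P)$ is a sequence $\mathcal G=(G_1,\dots,G_n)$ of partitions, each refining the previous one, with repetitions allowed. The decoupled problem is*
$$(P^{\mathcal G})\qquad v(P^{\mathcal G}):=\min_{z\in S}f^{\mathcal G}_P(z),\qquad f^{\mathcal G}_P(z):=\max_{1\le i\le n}c^{G_i}_{\lambda_i}(z,p_i).$$
*Adding the $i$-th original demand to it gives the value*
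$$v_i(P^{\mathcal G}):=\min_{z\in S}\max\{c_i(z),f^{\mathcal G}_P(z)\}.$$

A *one-pass algorithm with $s$ bits* reads demands in $\mathbb R^d$ in order and carries one of at most $2^s$ states from each demand to the next. Its output is determined by its last state. Computation is unrestricted. In the lower bounds the algorithm may also use the position in the stream and a free random string.

### 2.2 Reduction to finitely many values

In setting (A) the coordinates of a point can have many orders of magnitude. The next lemma separates them.

**Lemma 2.1.** *For every $\varepsilon>0$ there are a finite set $A\subset\mathbb R$ containing $0$, a constant $M$ and a map $\lambda\mapsto\lambda'$ into a finite set $\Lambda_0\subseteq\Lambda$ with the following property. For every $d$ there are a space $\Omega$, a map $E$ taking demand points and feasible locations in $\mathbb R^d$ to those on $\Omega$, and a map $D$ taking feasible locations on $\Omega$ to those in $\mathbb R^d$, such that*

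*(i) $Ep$ and all components of $Ez$ are $A$-valued with supports of measure at most $M$, and $Ep$ can be encoded in $O(d)$ bits;*

*(ii) $c_{\lambda'}(Ez,Ep)\le c_\lambda(z,p)+\varepsilon$ and $c_\lambda(Dx,p)\le c_{\lambda'}(x,Ep)+\varepsilon$.*

**Proof.** We round labels to a fine net. By monotonicity and uniform continuity of $H$, it suffices to prove (ii) for one facility and for each gauge in place of the cost, with arbitrarily small error. In setting (B), let $E$ round towards zero on a fine grid and let $D$ be the identity.

In setting (A), fix a small $\eta>0$ and put $\theta=1+\eta$, $\tau=\eta d^{-1/q}$. Let $\tilde u$ arise from $u$ by rounding each coordinate towards zero into $\{0\}\cup\{\pm\tau\theta^e:e=0,1,\dots\}$. Then $\|u-\tilde u\|_q\le\eta(\|u\|_q+1)$. The exponents of a rounded demand point satisfy $\sum_j\theta^{qe_j}\le d\eta^{-q}$, so they can be written in unary with $O(d)$ bits.

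Let $\psi(a)$ be $a_+^q$ or $a_-^q$. Choose $K\ge1$ such that
$$|a'|\le|a|/K\quad\Longrightarrow\quad|\psi(a+a')-\psi(a)|\le\eta|a|^q\ \text{ and }\ |a'|^q\le\eta|a|^q.\tag{1}$$
For a *shift* $s\in\{0,\dots,L-1\}$ and $i\in\mathbb Z$ put $w_{s,i}=\tau\theta^{s+iL}$, and call $[w_{s,i},w_{s,i+1})$ a *band*. Call $s$ *bad* for $a\ne0$ if some $w_{s,i}$ lies in $[|a|/K^2,K^2|a|]$, and *good* otherwise. At most $4\log_\theta K+1$ shifts are bad. Choose $L$ so large that their proportion is at most $\eta(K+1)^{-q}$.

Let $\Omega$ consist of the triples $(j,s,i)$, $1\le j\le d$, whose band meets $[\tau,b]$, with weights $w_{s,i}^q/L$. Put $(Eu)(j,s,i)=\tilde u_j/w_{s,i}$ if $|\tilde u_j|$ lies in that band, and $0$ otherwise. The nonzero values are $\pm\theta^e$ with $0\le e<L$, and $\|Eu\|_q\le\|u\|_q$. This proves (i) with $M=b^q$.

Apart from the factor $1/L$, a pair $(j,s)$ contributes $\psi(\tilde z_j-\tilde p_j)$ to $\int\psi(Ez-Ep)\,d\mu$, unless the two numbers are nonzero and their moduli lie in different bands. In that case it contributes $\psi(\tilde z_j)+\psi(-\tilde p_j)$. We apply (1) if $s$ is good for $\tilde p_j$, and use the bound $|\tilde z_j|^q+|\tilde p_j|^q$ otherwise. This gives
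$$\int\psi(Ez-Ep)\,d\mu\le\sum_j\psi(\tilde z_j-\tilde p_j)+3\eta(b^q+1).\tag{2}$$

To define $Dx$, fix $(j,s)$ and let $y_i$ be $w_{s,i}x(j,s,i)$ clipped to $[-w_{s,i+1},w_{s,i+1}]$. Call $i$ *heavy* if $|y_i|\ge w_{s,i}/K$. Let $y$ be an entry of largest modulus among the heavy indices, or $0$ if there is none. Define $(Dx)_j$ as the average of $y$ over $s$. By convexity, $\|Dx\|_q\le\|x\|_q$.

Put $a=\tilde p_j$ and let $i_0$ index the band of $|a|$, with $i_0$ arbitrary if $a=0$. Apart from the factor $1/L$, the contribution of $(j,s)$ to $\int\psi(x-Ep)\,d\mu$ is at least
$$\Sigma:=\psi(y_{i_0}-a)+\sum_{i\ne i_0}\psi(y_i).$$
If $a=0$ or the chosen index is $i_0$, then $\psi(y-a)\le\Sigma$. Otherwise there are three cases.

- If $|y|\ge K|a|$, then (1) gives $\psi(y-a)\le\Sigma+\eta|y|^q$.
- If $|y|<K|a|$ and $s$ is good, then $y$ is zero or comes from a lower band, so $|y|\le|a|/K$. Whether $i_0$ is heavy or not, $|y_{i_0}|\le|a|/K$ as well. Applying (1) twice gives $\psi(y-a)\le\Sigma+2\eta|a|^q$.
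- If $|y|<K|a|$ and $s$ is bad, then $\psi(y-a)\le(K+1)^q|a|^q$.

Averaging over $s$, using convexity and summing over $j$, we obtain
$$\sum_j\psi((Dx)_j-\tilde p_j)\le\int\psi(x-Ep)\,d\mu+3\eta(b^q+1).\tag{3}$$
For small $\eta$, taking $q$-th roots in (2) and (3) and undoing the rounding yields (ii). □

### 2.3 A regularity lemma for one pass

Fix $A$, $M$ and $\Lambda_0$. A *word* is a demand $(u,\lambda)$ on $\Omega$ such that $u$ is $A$-valued, $\mu(u\ne0)\le M$ and $\lambda\in\Lambda_0$. A location is *discrete* if its components are $A$-valued with supports of measure at most $M$.

**Theorem 2.1.** *(one-pass regularity) For every $\varepsilon>0$ there is a constant $T$, independent of $\Omega$, with the following property. A deterministic one-pass rule retains, from any non-empty stream of words, a subsequence $Q$ of length at most $T$ and nothing else. The sequence $Q$ determines a problem $(P_+)$ on $\Omega$ and a filtration $\mathcal G$ for it such that*

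*(i) every word of the stream is a demand of $(P_+)$;*

*(ii) $f^{\mathcal G}_{P_+}(z)\le f_Q(z)+\varepsilon$ for every discrete $z\in S$.*

**Proof.** Fix a small $\delta>0$ and put $\nu=\lceil M/\delta^2\rceil$, $L=\lceil M^2/\delta^4\rceil$. Define
$$\chi(u):=(1_{\{u=a\}})_{a\in A\setminus\{0\}}\in L_2(\mu)^{A\setminus\{0\}},\qquad e_G(u):=\chi(u)-\mathbb E_G\chi(u).$$
Both vectors have squared norm at most $M$. The *type* of a word over $G$ is
$$\big(\lambda,\ (\mu(u=a))_{a\ne0},\ \mathbb E_G\chi(u)\big).$$
For each label, the types lie in a Euclidean ball of radius $\sqrt{M^2+M}$ and dimension at most $|A|(1+|G|)$. For each $G$ we fix a division of the types into *cells*, each with one label and diameter at most $\delta$. The number of cells can be bounded in terms of $|G|$ and the fixed constants.

*The rule.* There are levels $0,\dots,L$. Level $l$ has a partition $F_l$ and, for each cell over $F_l$, a list of at most $\nu$ words. Initially all partitions are trivial and all lists are empty. A new word $(u,\lambda)$ starts at level $0$. At level $l$ we inspect the list of its cell and take the first applicable step.

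1. If the list has $\nu$ members, discard the word.
2. If $|\langle e_{F_l}(u),e_{F_l}(u')\rangle|\le\delta^2$ for all members $u'$, append the word to the list and to $Q$. Then *restart* all levels above $l$: empty their lists and give them the partition generated by all words in $Q$.
3. Pass the word to level $l+1$.

At all times $F_{l+1}$ refines $F_l$, and the words listed at level $l$ are constant on the blocks of $F_{l+1}$. In step 3 there is therefore a member $u'$ with
$$\delta^2<|\langle\mathbb E_{F_{l+1}}\chi(u)-\mathbb E_{F_l}\chi(u),e_{F_l}(u')\rangle|.$$
It follows that $\|\mathbb E_{F_{l+1}}\chi(u)\|^2>\|\mathbb E_{F_l}\chi(u)\|^2+\delta^4/M$. This cannot happen $L$ times, so no word reaches level $L$. Discarding changes nothing, so the whole state is determined by the sequence $Q$.

*The length of $Q$.* We construct nondecreasing functions $T_l$ by downward induction. They have the following property: if levels $l,\dots,L$ have just been started or restarted and $|Q|\le j$, then $|Q|\le T_l(j)$ until the next insertion below level $l$.

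Take $T_L(j)=j$. For $l<L$, the partition $F_l$ is fixed during the period in question and has at most $|A|^j$ blocks. Level $l$ thus receives at most $C(j)$ insertions, for a nondecreasing function $C$ independent of $\Omega$. Each insertion restarts the higher levels. We may therefore define $T_l(j)$ by applying $j'\mapsto T_{l+1}(j')+1$ to $j$ exactly $C(j)+1$ times. Hence $|Q|\le T:=T_0(0)$.

*The problem $(P_+)$.* Take every word that the rule would discard in the state given by some initial segment of $Q$. Attach to it the partition of the level at which it would be discarded. Add the words of $Q$, attached to the partition into singletons. This is a finite family satisfying (i). Every attached partition other than the last kind is generated by an initial segment of $Q$. The partitions therefore form a chain, and after sorting the demands they form a filtration $\mathcal G$.

*Proof of (ii).* Only words of the first kind need attention. Let $(u,\lambda)$ be one, with partition $G$, and let $u_1,\dots,u_\nu$ be the members of the full list of its cell. They belong to $Q$. The Gram matrix of the vectors $e_G(u_j)$ has norm at most $M+\nu\delta^2\le2\nu\delta^2$. Hence
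$$\frac1\nu\sum_{j=1}^\nu\langle y,e_G(u_j)\rangle^2\le2\delta^2\|y\|^2\quad\text{for all }y.\tag{4}$$
For $a'\in A^k\setminus\{0\}$ and $a\in A\setminus\{0\}$, let $y_{a',a}$ have component $1_{\{z=a'\}}$ at index $a$ and zero elsewhere. The squared norms of these vectors sum to at most $|A|kM$. Summing (4) over them, we find one $j$ with
$$|\langle y_{a',a},e_G(u_j)\rangle|\le\delta\sqrt{2|A|kM}\quad\text{for all }a',a.$$

Now compare the two tables
$$\mu(z=a',\,u_j=a)\qquad\text{and}\qquad\mu_G\big(z(\omega)=a',\,u(\omega')=a\big).$$
For $a'\ne0$ and $a\ne0$ their entries are $\langle y_{a',a},\chi(u_j)\rangle$ and $\langle y_{a',a},\mathbb E_G\chi(u)\rangle$. These differ by $O(\delta)$, because $u$ and $u_j$ lie in one cell. The row sums for $a'\ne0$ agree, and the column sums for $a\ne0$ differ by at most $\delta$. Thus all entries except the one at $(0,0)$ differ by $O(\delta)$, with a constant depending only on $A$, $k$ and $M$.

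The cost is a uniformly continuous function of these entries. In setting (A) the $q$-th powers of the gauges are linear in them, and in setting (B) they determine the distribution. For small $\delta$ we conclude that $c^G_\lambda(z,u)\le c_\lambda(z,u_j)+\varepsilon\le f_Q(z)+\varepsilon$. □

## 3 Threshold results for nonlinear location problems with set-up costs

For $\rho\ge1$ define
$$\Delta(\rho):=\sup\big\{v(P)-\rho\,v(P^{\mathcal G})\big\},\qquad
\Delta'(\rho):=\sup\ \min_{x\in S}\max_{i}\big\{c_i(x)-\rho\,v_i(P^{\mathcal G})\big\}.$$
The suprema run over all spaces, problems and filtrations of the chosen setting. Since costs are bounded, both functions are finite, nonincreasing and Lipschitz continuous. Moreover, $\Delta'\le\Delta$.

### 3.1 Algorithms with linear memory

**Theorem 3.1.** *(attainment) In setting (A) or (B), let $\rho\ge1$ and $\varepsilon>0$. There is a deterministic one-pass algorithm with $O(d)$ bits which, for every problem $(P)$ in $\mathbb R^d$, returns*

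*(a) a location $x\in S$ and a number $t$ with $f_P(x)\le t\le\rho\,v(P)+\Delta(\rho)+\varepsilon$;*

*(b) a location $x'\in S$ with $f_P(x')\le\rho\,v(P)+\Delta'(\rho)+\varepsilon$.*

**Proof.** Apply Lemma 2.1 and Theorem 2.1 with error $\eta=\varepsilon/(2\rho+1)$, and feed the words $(Ep,\lambda')$ to the rule. Storing $Q$ takes $O(d)$ bits. If $z$ solves $(P)$, then
$$f^{\mathcal G}_{P_+}(Ez)\le f_Q(Ez)+\eta\le v(P)+2\eta.\tag{5}$$

(a) Let $x_+$ solve $(P_+)$, and return $x=Dx_+$ and $t=v(P_+)+\eta$. Every input word belongs to $(P_+)$, so $f_P(x)\le t$. By (5) and the definition of $\Delta$,
$$t\le\rho\,v(P_+^{\mathcal G})+\Delta(\rho)+\eta\le\rho\,v(P)+\Delta(\rho)+\varepsilon.$$

(b) Choose $x_+\in S$ with $c_i(x_+)\le\rho\,v_i(P_+^{\mathcal G})+\Delta'(\rho)$ for all demands $i$ of $(P_+)$, and return $x'=Dx_+$. If demand $i$ is an input word, then $c_i(Ez)\le v(P)+\eta$. Together with (5) this gives $v_i(P_+^{\mathcal G})\le v(P)+2\eta$. Lemma 2.1(ii) finishes the proof. □

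**Remark 3.1.** The stored data depend on $H$ only through its modulus of continuity. The cost function may therefore be chosen after the pass from any fixed equicontinuous family. The price of this generality is that our bound on $T$ is of Ackermann type.

### 3.2 Exponential lower bounds

**Theorem 3.2.** *(optimality) In setting (A) or (B), let $\rho\ge1$ and $\varepsilon>0$. There are $\kappa,\delta>0$ such that, for all large $d$, a randomized one-pass algorithm needs at least $e^{\kappa d}$ bits for either of the following guarantees.*

*(a) For every $(P)$ in $\mathbb R^d$, with probability at least $2/3$ it returns $t$ with*
$$v(P)\le t\le\rho\,v(P)+\Delta(\rho)-\varepsilon.$$

*(b) For every $(P)$ in $\mathbb R^d$, with probability at least $1-\delta$ it returns $x\in S$ with*
$$f_P(x)\le\rho\,v(P)+\Delta'(\rho)-\varepsilon.$$

We first describe the hard streams. Fix a problem $(P)$ with $n$ demands on a space $\Omega$, and a filtration $\mathcal G$. Draw $\boldsymbol\omega=(\omega_1,\dots,\omega_d)$ with independent entries of law $\mu/\mu(\Omega)$. For a function $u$ on $\Omega$ put $\hat u=(\alpha u(\omega_j))_{j\le d}$, where $\alpha=(\mu(\Omega)/d)^{1/q}$ in setting (A) and $\alpha=1$ in setting (B).

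A *copy* of $p_i$ is a vector $(\alpha p_i(\omega'_j))_{j\le d}$, where each $\omega'_j$ is drawn independently from the $G_i$-block of $\omega_j$, proportionally to $\mu$. The stream $\Pi_\emptyset$ consists of $n$ consecutive groups. Group $i$ contains $N$ independently drawn copies of $p_i$, with label $\lambda_i$. For $I\subseteq\{1,\dots,n\}$, we obtain $\Pi_I$ by replacing a uniformly random member of each group $i\in I$ by $\hat p_i$. We let the algorithm skip any inadmissible point.

**Lemma 3.1.** *For an algorithm with $s$ bits, the joint laws of $\boldsymbol\omega$ and the output under $\Pi_I$ and under $\Pi_\emptyset$ have total variation distance at most $|I|\sqrt{s/N}$.*

**Proof.** We may fix the random string. It suffices to compare $\Pi_I$ with $\Pi_{I\setminus\{i\}}$ for $i=\min I$. Let $Y$ list the $G_i$-blocks of $\omega_1,\dots,\omega_d$, and let $Z$ be the state after group $i$. The earlier partitions are coarser than $G_i$, so the earlier groups are generated from $Y$ and fresh randomness.

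In both streams, given $Y$, the members $X_1,\dots,X_N$ of group $i$ are independent, have the conditional law of $\hat p_i$, and are independent of the earlier groups. Hence $(Y,Z)$ has the same law in both. Under $\Pi_{I\setminus\{i\}}$, the point $\hat p_i$ is independent of $Z$ given $Y$. Under $\Pi_I$, it equals $X_J$ for an independent uniform index $J$. The relative entropy between the two laws of $(Y,Z,\hat p_i)$ is therefore the conditional mutual information
$$\mathrm I(Z;X_J\mid Y)\le\frac1N\sum_{j=1}^N\mathrm I(Z;X_j\mid Y)\le\frac1N\,\mathrm I(Z;X_1,\dots,X_N\mid Y)\le\frac{s\ln2}N.$$
By Pinsker's inequality these laws are at distance at most $\sqrt{s/N}$.

In both streams the law of $\boldsymbol\omega$ given $(Y,Z,\hat p_i)$ is its law given $(Y,\hat p_i)$. The later groups are generated from $\boldsymbol\omega$ in the same way. Completing the experiment thus cannot increase the distance. □

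**Proof of Theorem 3.2.** Choose $(P)$ and $\mathcal G$ that come strictly within $\varepsilon/2$ of the relevant supremum, and let $0<\eta<\varepsilon/(4\rho+2)$. Choose $z_0,z_1,\dots,z_n\in S$ attaining $v(P^{\mathcal G}),v_1(P^{\mathcal G}),\dots,v_n(P^{\mathcal G})$ up to $\eta$. In setting (A) we may assume, by slight shrinking, that the demand points and these locations satisfy their norm bounds strictly.

For each copy of $p_i$, the pairs $(\omega_j,\omega'_j)$ are independent with law $\mu_{G_i}/\mu(\Omega)$. Call the experiment *regular* if, for all $nN$ copies, the empirical law of these pairs is within a small fixed tolerance of that law. By Hoeffding's inequality there is $\kappa_0>0$ such that, for $N=\lceil e^{\kappa_0d}\rceil$, regularity has probability $1-o(1)$. If the tolerance is small enough, regularity implies the following.

(i) All points of the streams are admissible, and
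$$v(\Pi_\emptyset)\le v(P^{\mathcal G})+2\eta,\qquad v(\Pi_{\{i\}})\le v_i(P^{\mathcal G})+2\eta.$$

(ii) For every feasible $x$ in $\mathbb R^d$ there is a feasible $\bar x$ on $\Omega$ with $c_i(\bar x)\le c_{\lambda_i}(x,\hat p_i)+\eta$ for all $i$.

For (i), use the locations $\hat z_0$ and $\hat z_i$ and the continuity of costs in the weights. For (ii), average $x$ over all permutations of the coordinates that preserve $\boldsymbol\omega$. The gauges are convex and symmetric, so this increases no cost against the points $\hat p_i$. The result has the form $\hat y$ for a location $y$ on $\Omega$ that is feasible for the empirical weights. Shrinking $y$ by a factor close to $1$ makes it feasible for $\mu$. Since $\Omega$ is fixed and its weights are positive, $y$ stays in a bounded set, and the changes in cost are uniformly small.

(a) Under $\Pi_\emptyset$, with probability at least $2/3-o(1)$,
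$$t\le\rho\,(v(P^{\mathcal G})+2\eta)+\Delta(\rho)-\varepsilon<v(P)-\eta.$$
Under $\Pi_{\{1,\dots,n\}}$, (ii) gives $t\ge v(P)-\eta$ with probability at least $2/3-o(1)$. Lemma 3.1 yields $n\sqrt{s/N}\ge1/4$ for large $d$.

(b) Put $\delta=1/(2n)$. We may assume that the output $x$ is always feasible. By (ii), regularity implies that for some $i$,
$$c_{\lambda_i}(x,\hat p_i)\ge\rho\,v_i(P^{\mathcal G})+\Delta'(\rho)-\varepsilon/2-\eta.\tag{6}$$
Hence, for some fixed $i$, event (6) has probability at least $1/n-o(1)$ under $\Pi_\emptyset$. Under $\Pi_{\{i\}}$, regularity and (6) imply by (i) that the algorithm fails. There (6) has probability at most $\delta+o(1)$. The event depends only on $\boldsymbol\omega$ and $x$, so Lemma 3.1 yields $\sqrt{s/N}\ge1/(4n)$ for large $d$.

In both cases $s\ge N/(16n^2)$, and we may take $\kappa=\kappa_0/2$. □

## 4 Threshold results for linear location problems without set-up costs

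### 4.1 Unconstrained problems in $\ell_q$

Let $1\le q<\infty$ and $1\le W<\infty$. For arbitrary points $p_i$ and weights $w_i\in[1,W]$ consider
$$(P_{q,W})\qquad\min_x\max_{1\le i\le n}w_i\|x-p_i\|_q.$$
Define
$$\sigma(q,W):=\sup\frac{v(P)}{v(P^{\mathcal G})},\tag{7}$$
where the supremum is over all such problems on all spaces and all filtrations, omitting $0/0$. We have $1\le\sigma(q,W)\le3$. The lower bound comes from singleton partitions. For the upper bound, draw $\omega,\omega',\omega''$ independently within a block and apply the triangle inequality along $z(\omega),p(\omega'),z(\omega''),p(\omega)$.

For points in the unit ball we use setting (A) with $b=3W+1$. The origin has value at most $W$ in the original and decoupled problems. Every location of value at most $3W$ lies in $S$, so the constraint changes no optimal value. By homogeneity, $\sigma(q,W)$ is the least $\rho\ge1$ with $\Delta(\rho)\le0$. Let $\sigma'(q,W)$ be the least $\rho\ge1$ with $\Delta'(\rho)\le0$.

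**Corollary 4.1.** *(a) For every $\varepsilon>0$, a deterministic one-pass algorithm for $(P_{q,W})$ stores one input point, one real number and $O(d)$ bits, and returns $x,t,x'$ with*
$$f_P(x)\le t\le(\sigma(q,W)+\varepsilon)\,v(P),\qquad f_P(x')\le(\sigma'(q,W)+\varepsilon)\,v(P).$$

*(b) If $1\le\rho<\sigma(q,W)$, returning $t\in[v(P),\rho\,v(P)]$ with probability $2/3$ in one pass needs $e^{\Omega(d)}$ bits. If $1\le\rho<\sigma'(q,W)$, the same bound holds for returning $x$ with $f_P(x)\le\rho\,v(P)$ with sufficiently small constant failure probability.*

**Proof.** Part (b) is Theorem 3.2 with $\varepsilon=\Delta(\rho)$ or $\varepsilon=\Delta'(\rho)$.

For (a), translate $p_1$ to the origin and maintain $R=\max_i\|p_i\|_q$, so that $v(P)\ge R/2$. For each integer $j$ with $2^j\ge R$, run Theorem 3.1 with error $\eta$ on the points $2^{-j}p_i$, replacing those of norm below $\eta$ by zero. We do this for $\rho=\sigma(q,W)$ and for $\rho=\sigma'(q,W)$.

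All runs with $2^j>R/\eta$ have read the same stream and can share one state. Thus $O(\log(1/\eta))$ states suffice at any time. If $R=0$ at the end, the problem is trivial. Otherwise use the least $j$ with $2^j\ge R$. Undo the scaling and add $W\eta2^j$ to $t$ to account for the replaced points. The total error is $O(W\eta2^j)=O(W\eta)\,v(P)$. □

**Example 4.1.** Let $K=1+\sqrt2$, so that $K^2=2K+1$. Let $\Omega$ have two elements, of weights $1$ and $K^{-q}$. Take
$$p_1=(0,K+1),\qquad p_2=(1,-2K),\qquad z=(1,-K),$$
with $G_1$ trivial and $G_2$ the partition into singletons. The $q$-th power of the decoupled distance from $z$ to $p_1$ is $4/\mu(\Omega)$, and $\|z-p_2\|_q=1$. On the other hand, $\|p_1-p_2\|_q\ge(3K+1)/K=2+\sqrt2$. Therefore
$$\sigma(q,1)\ge\Big(1+\frac1{\sqrt2}\Big)4^{-1/q},$$
which exceeds $3/2$ for $q\ge11$. By contrast, for $q=\infty$ the bounding box solves the problem exactly.

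### 4.2 Unconstrained problems in Euclidean space

For $q=2$ we obtain the weighted problem of [11, Section 4.2], and (7) can be evaluated. Recall that $g(y)=y-1-\ln y$.

**Theorem 4.1.** *(weighted threshold) The number $\sigma(2,W)$ is the unique solution $\rho\in(1,\sqrt2)$ of*
$$2W^2g(\rho^2/2)=g(\rho^2).\tag{8}$$
*It equals $2/\sqrt e$ for $W=1$ and increases strictly to $\sqrt2$ as $W\to\infty$.*

**Proof.** On $[1,\sqrt2]$ the left side of (8) decreases strictly to zero, and the right side increases strictly from zero. This gives uniqueness and the dependence on $W$. For $W=1$ the equation reads $\ln\rho^2=\ln4-1$. From now on, let $\rho$ be the root.

*An auxiliary problem.* Put $\vartheta=1-\rho^{-2}$ and, for $s\in[0,1]$,
$$r(s):=\min\Big\{1,\max\Big\{\frac1W,\sqrt{\frac s\vartheta}\Big\}\Big\},\qquad u(s):=\sqrt{1-\frac s{r(s)^2}},\qquad\varphi(s):=r(s)(\rho-u(s)).$$
The convex function $r\mapsto\rho r-\sqrt{r^2-s}$ has its minimum at $\sqrt{s/\vartheta}$. Hence
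$$\varphi(s)+\sqrt{r^2-s}\le\rho r\qquad\text{whenever }1/W\le r\le1\text{ and }s\le r^2.\tag{9}$$
The function $u$ falls from $1$ to $1/\rho$ on $[0,\vartheta/W^2]$, is constant on $[\vartheta/W^2,\vartheta]$, and then falls to $0$. It equals $\rho/2$ at $s_*=1-\rho^2/4>\vartheta$. Inside each of the three intervals, $(\varphi^2)'=\rho/u-1$.

In $L_2[0,1]$ define $y_s:=1_{[0,s]}$ and $\xi:=(1-\rho/(2u))_+$. With $J(u)=u^2-2\rho u+\frac{\rho^2}2\ln u$, integration over the three intervals gives
$$\|\xi\|^2=\frac{J(1)-J(1/\rho)}{W^2}+\vartheta\Big(1-\frac1{W^2}\Big)\Big(1-\frac{\rho^2}2\Big)^2+J(1/\rho)-J(\rho/2).$$
Subtracting $\varphi(0)^2=(\rho-1)^2/W^2$ and collecting terms, we find
$$\|\xi\|^2-\varphi(0)^2=\frac{\rho^2}4\Big(2g(\rho^2/2)-\frac{g(\rho^2)}{W^2}\Big)=0.$$
Moreover, $\frac d{ds}\|\xi-y_s\|^2=1-2\xi(s)\le(\varphi^2)'(s)$, with equality for $s<s_*$. Therefore
$$\|\xi-y_s\|\le\varphi(s)\ \text{ on }[0,1],\quad\text{with equality on }[0,s_*].\tag{10}$$

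*Upper bound.* The squared decoupled distance from $z$ to $p$ over $G$ is
$$\|p-\mathbb E_Gz\|^2+\|z-\mathbb E_Gz\|^2.\tag{11}$$
Suppose that $f^{\mathcal G}_P(z)\le1$. Put $r_i=1/w_i$, $b_i=\mathbb E_{G_i}z-z$ and $s_i=\|b_i\|^2$. By (11), $s_i\le r_i^2$ and $\|p_i-z-b_i\|\le\sqrt{r_i^2-s_i}$.

The partitions are nested, so $\langle b_i,b_j\rangle=\min\{s_i,s_j\}$. Thus $y_{s_i}\mapsto b_i$ extends to a linear isometry between the spans. Project $\xi$ onto the span of the $y_{s_i}$, and let $x-z$ be the image of this projection. By (9) and (10),
$$\|x-p_i\|\le\varphi(s_i)+\sqrt{r_i^2-s_i}\le\rho r_i.$$
Hence $\sigma(2,W)\le\rho$.

*Lower bound.* For $s\in[0,s_*]$ consider the point
$$p_s:=y_s+\frac{r(s)u(s)}{\varphi(s)}(y_s-\xi)$$
with weight $1/r(s)$. By (10), $\|p_s-y_s\|^2+s=r(s)^2$. The vector $\xi-p_s$ is a positive multiple of $\xi-y_s$ and has length $\rho r(s)$.

The function $\xi$ is continuous and nonincreasing, with $\xi(0)<1$ and $\xi(s_*)=0$. So there is a probability measure $\pi$ on $[0,s_*]$ with $\pi((s,1])=\xi(s)$. Equivalently, $\int(\xi-y_s)\,d\pi(s)=0$. For every $x$ it follows that
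$$\int\varphi(s)\|x-p_s\|\,d\pi\ge\int\langle\xi-y_s,x-p_s\rangle\,d\pi=\int\langle\xi-y_s,\xi-p_s\rangle\,d\pi=\rho\int\varphi(s)r(s)\,d\pi.$$
Thus $\sup_s\|x-p_s\|/r(s)\ge\rho$. By uniform continuity of $p_s$ and $r(s)$, a fine net $s_1>\dots>s_n=0$ of $[0,s_*]$ gives a finite problem with value arbitrarily close to $\rho$.

It remains to realize this problem on a finite space. In the span of the $y_{s_i}$ and $p_{s_i}$, extend the normalized increments $y_{s_i}-y_{s_{i+1}}$ to an orthonormal basis. Identify this basis with independent random signs, and let $G_i$ be generated by the first $i-1$ increments. For $z=-y_{s_1}$ we have $\mathbb E_{G_i}z=z+y_{s_i}$. By (11), the points $z+p_{s_i}$ with their weights have decoupled value at most $1$. Their original value is unchanged, because projection onto the span does not increase distances to them. Hence $\sigma(2,W)\ge\rho$. □

**Geometrical Interpretation.** The averages $\mathbb E_{G_i}z$ describe what is known about the facility at successive times. They move along a curve with orthogonal increments. Around each point of the curve lies a ball in which a demand can be hidden, and a certified solution must cover all these balls. The vectors $\xi-y_s$, weighted by $\pi$, are proportional to the balanced forces of [11, Theorem 4.5] for the worst hidden demands.

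Finally, we show that the two thresholds can differ.

**Theorem 4.2.** *(location without a certificate) It holds $\sigma'(2,1)<1.191<2/\sqrt e=\sigma(2,1)$.*

**Proof.** Let $z$ solve $(P^{\mathcal G})$ and let $\bar x$ solve $(P)$. Put $x=\frac15z+\frac45\bar x\in S$. If $v(P^{\mathcal G})=0$, then $v(P)=0$ and there is nothing to prove. Otherwise we measure distances in units of $v(P^{\mathcal G})$.

Each squared decoupled distance from $z'$ is $\|z'\|^2$ plus an affine function of $z'$. By strong convexity, $f^{\mathcal G}_P(z')^2\ge1+\|z'-z\|^2$. Applying this to a minimizer for $v_i=v_i(P^{\mathcal G})$ gives $\|z-p_i\|\le v_i+\sqrt{v_i^2-1}$. Theorem 4.1 gives $\|\bar x-p_i\|\le2/\sqrt e$. By the Cauchy–Schwarz inequality,
$$\|x-p_i\|\le\frac15\Big(v_i+\sqrt{v_i^2-1}+\frac8{\sqrt e}\Big)\le\frac{1+\sqrt{1+64/e}}5\,v_i.$$
The last factor is less than $1.191$, and $\Delta'$ is non-positive at it. □

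**Remark 4.1.** We do not know closed forms for $\sigma'(2,1)$ or for $\sigma(q,W)$ with general $q$. By Corollary 4.1, finding them is now a question about sharp constants in inequalities for conditionally independent copies.
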